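# Adaptive Resource Allocation in Decision-Based Identification: A Short Proof of Convergence and Efficiency

Claude

*Autonomous unpublished manuscript*

***Abstract*—Guo, Mu, Wang, Yin, and Xu proposed a recursion that learns, from Gaussian observations, the smallest sample size needed for a reliable decision. We derive its asymptotic theory from a single one-step inequality. An explicit coordinate makes the drift linear, and an asymmetric quadratic absorbs the resets. For step sizes τ/k with τ above the critical gain, we recover the almost sure convergence rate. If in addition the optimal sample size is not an integer, we recover asymptotic normality and, at the optimal gain, attainment of the Cramér–Rao bound. Neither the ODE method nor a central limit theorem is used. The original strong convergence theorem allows all vanishing, nonsummable step sizes and is false in that generality. We prove mean-square convergence for all such step sizes, and strong convergence for exactly those for which it is true.**

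***Index Terms*—Asymptotic efficiency, resource allocation, stochastic approximation, system identification.**

## I. Introduction

Observations are costly when several systems share a channel. If an estimate serves only to decide on which side of a threshold a parameter lies, the number of observations required depends on the unknown distance to that threshold. Guo et al. [1] learn this number online by a Robbins–Monro recursion [2], which is reset to a fixed point whenever it leaves a prescribed interval. Their main result, stated in four parts [1, Theorems 2–5], gives strong convergence, an almost sure rate, asymptotic normality, and asymptotic efficiency.

The proofs in [1] invoke the ODE method [3], an almost sure estimate for weighted martingale sums, and a martingale central limit theorem. They follow the classical pattern [3]–[6] of proving convergence first and then linearizing near the root. Lelong [7] gives a self-contained proof of normality for algorithms with resets, which starts from strong convergence, localizes, and applies a central limit theorem for martingale arrays. Among recent works, Chandak [8] obtains mean-square and concentration bounds by elementary means, and Haque et al. [9] couple the iterates with a linear recursion. Both cover much wider classes of drifts and noises than we do. However, they do not treat resets, and their bounds for steps τ/k require a gain larger than the efficient one.

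This paper removes the need for localization. We choose a coordinate in which the drift is linear on the whole interval, and a Lyapunov function that a reset cannot increase. The resulting inequality (11) compares the algorithm with a linear Gaussian recursion. Taking that recursion to be zero gives convergence and the rate. Taking it to have the limiting noise level gives normality and efficiency together. The only probabilistic tools are Doob's maximal inequality, the Borel–Cantelli lemma, and the convergence of nonnegative supermartingales.

The ingredients have precedents. Linearizing coordinates go back to Poincaré and Koenigs, and are used as Lyapunov functions in [10]. Our Lyapunov function is a squared Minkowski gauge, a standard device in set invariance [11]. Placing the reset point below the boundary level of a Lyapunov function is a hypothesis in Chen's theory of truncations [6]. The weighted supermartingale follows Robbins and Siegmund [12], and comparison with a linear recursion appears in [9] and elsewhere. Our contribution is to combine these so that one inequality yields all four conclusions.

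One statement of [1] needs correction. Its Theorem 2 asserts strong convergence whenever τₖ → 0 and ∑τₖ = ∞, but for τₖ = 1/log(k+1) convergence has probability zero. Theorem 1 below gives the exact condition on the step sizes. It is modeled on Prokhorov's criterion for the strong law of large numbers. Related sufficient conditions are in [3, Ch. 5] and [13], and characterizations in terms of the noise sequence are in [14], [15].

Section II recalls the algorithm. Section III contains the proofs for a scalar parameter, and Section IV transfers them to vectors. Section V concludes. The necessity of the step size condition, on which nothing else in the scalar analysis depends, is proved in the Appendix.

## II. Problem Formulation

In the $k$th time interval, $N_k$ fresh observations of $\theta^*$ are taken, with i.i.d. $\mathcal N(0,\sigma^2)$ errors. Their mean is $\theta_k$. Let $C$ be the decision threshold, $\alpha\in(0,1/2)$ the allowed error probability, and $x_0>0$ the upper $\alpha$-quantile of $\mathcal N(0,1)$. As in [1], assume throughout that

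$$C-x_0\sigma<\theta^*<C-x_0\sigma/\sqrt{N_{\max}}. \tag{1}$$

The optimal resource, before rounding, is $N^*=x_0^2\sigma^2/(C-\theta^*)^2\in(1,N_{\max})$. Put

$$\mu^*=\frac{N^*}{N_{\max}},\qquad \beta=\frac{x_0\sigma}{2(\mu^*)^{3/2}\sqrt{N_{\max}}}.$$

Let $I=(1/N_{\max}-\delta,\,1+\delta)$ with $0<\delta<1/N_{\max}$, so that $\mu^*\in I$. Fix a reset point $\mu_0\in I$ and an initial value $\mu_1\in I$. Let $\Pi(x)=x$ for $x\in I$, and $\Pi(x)=\mu_0$ otherwise. The algorithm assigns $N_k=\lceil \mu_kN_{\max}\rceil$ and updates

$$\mu_{k+1}=\Pi\Big(\mu_k+\tau_k\Big(\theta_k-C+\frac{x_0\sigma}{\sqrt{\mu_kN_{\max}}}\Big)\Big). \tag{2}$$

The step sizes are deterministic, and we always assume

$$\tau_k>0,\qquad \tau_k\to0,\qquad \sum_k\tau_k=\infty. \tag{3}$$

Let $\mathcal F_k$ be generated by the observations of the first $k$ intervals. Write $\sigma_k=\sigma/\sqrt{N_k}$ and $\theta_k=\theta^*+\sigma_k\xi_k$. Given $\mathcal F_{k-1}$, the variable $\xi_k$ is standard normal, so the $\xi_k$ are i.i.d. Then (2) reads

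$$\mu_{k+1}=\Pi\big(\mu_k+\tau_k(h(\mu_k)+\sigma_k\xi_k)\big),\qquad h(\mu)=2\beta\mu^*\big(\sqrt{\mu^*/\mu}-1\big). \tag{4}$$

Below, $K$ denotes a positive deterministic constant that does not depend on $k$ and may change from line to line.

## III. Convergence Analysis: Scalar Cases

### A. The Basic Inequality

For $\mu$ in the closure of $I$, put $u=\sqrt{\mu/\mu^*}$ and

$$\psi(\mu)=2\mu^*(u-1)\,e^{(u-1)(u+3)/2}.$$

Differentiation gives $\psi'(\mu)=u\,e^{(u-1)(u+3)/2}$. Since $h=2\beta\mu^*(1-u)/u$, we have

$$\psi'h=-\beta\psi\ \text{ on } I,\qquad \psi(\mu^*)=0,\qquad \psi'(\mu^*)=1. \tag{5}$$

Extend $\psi$ to $\mathbb R$ by its tangent lines at the endpoints of $I$. Then $\psi'$ is Lipschitz and lies between two positive constants. Write

$$J=\psi(I)=(-l,r),\qquad w_k=\psi(\mu_k),\qquad a_k=1-\beta\tau_k,\qquad s_k=\psi'(\mu_k)\sigma_k.$$

Let $\Pi_J$ be the identity on $J$ and equal to $w_0=\psi(\mu_0)$ elsewhere.

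**Lemma 1:** The transformed iterates satisfy

$$w_{k+1}=\Pi_J(a_kw_k+\Delta_k), \tag{6}$$

where

$$\Delta_k^2+|\Delta_k-\tau_ks_k\xi_k|\le K\tau_k^2(1+\xi_k^2). \tag{7}$$

*Proof:* Let $t=\tau_k(h(\mu_k)+\sigma_k\xi_k)$ and $\Delta_k=\psi(\mu_k+t)-a_kw_k$. Then (6) follows from $\psi\circ\Pi=\Pi_J\circ\psi$. Since $h$ and $\psi$ are bounded on $I$ and $\psi$ is Lipschitz, both $|t|$ and $|\Delta_k|$ are at most $K\tau_k(1+|\xi_k|)$. By (5),

$$\Delta_k-\tau_ks_k\xi_k=\psi(\mu_k+t)-\psi(\mu_k)-\psi'(\mu_k)t,$$

and the right side is at most $Kt^2$ in absolute value. ■

A reset may move the iterate farther from the root in the usual distance. We therefore measure the error by a function that equals one at both ends of $J$:

$$V(w)=\begin{cases}(w/r)^2,& w\ge0,\\ (w/l)^2,& w<0.\end{cases}$$

This function is comparable to $w^2$, has a Lipschitz derivative, and is less than one exactly on $J$. It is homogeneous of degree two under nonnegative scaling, so

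$$V(aw+x)\le a^2V(w)+aV'(w)x+Kx^2\qquad(a\ge0,\ w,x\in\mathbb R). \tag{8}$$

**Lemma 2:** For all real $w$ and $z$,

$$V(\Pi_J(w)-z)\le V(w-z)+Kz^6. \tag{9}$$

*Proof:* We may assume $w\notin J$. The function $\rho=\sqrt V$ is Lipschitz, with constant $L$ say, and $\rho(w_0)<1\le\rho(w)$. If $2L|z|\le1-\rho(w_0)$, then

$$\rho(w_0-z)\le\rho(w_0)+L|z|\le1-L|z|\le\rho(w-z).$$

Otherwise $|z|$ is bounded away from zero, and $V(w_0-z)\le(1+L|z|)^2\le Kz^6$. ■

For a constant $s\ge0$, define the centered Gaussian sequence

$$z_{k+1}=a_kz_k+\tau_ks\,\xi_k,\qquad z_1=0. \tag{10}$$

Put $D_k=w_k-z_k$ and $X_k=\Delta_k-\tau_ks\xi_k$. For $k$ so large that $a_k\ge0$, we apply (6), (9), and (8) in turn to obtain the basic inequality

$$\boxed{V(D_{k+1})\le a_k^2V(D_k)+a_kV'(D_k)X_k+KX_k^2+Kz_{k+1}^6.} \tag{11}$$

When $s=0$, we have $z_k=0$ and $D_k=w_k\in J$. Writing $V_k=V(w_k)<1$ and using (7), we get for large $k$

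$$V_{k+1}\le(1-2\beta\tau_k)V_k+\zeta_k,\qquad \zeta_k=\tau_kb_k\xi_k+K\tau_k^2(1+\xi_k^2). \tag{12}$$

Here $b_k=a_kV'(w_k)s_k$ is $\mathcal F_{k-1}$-measurable and $|b_k|\le K$. Note also that $(\mu_k-\mu^*)^2\le KV_k$.

### B. Convergence

Let $k_n$ be the least $k$ with $\tau_1+\dots+\tau_{k-1}\ge n$. Set

$$B_n=\{k_n,\dots,k_{n+1}-1\},\qquad T_n=\sum_{k\in B_n}\tau_k,\qquad q_n=\sum_{k\in B_n}\tau_k^2.$$

By (3), $T_n\to1$ and $q_n\to0$. We disregard the finitely many empty blocks.

**Theorem 1:** Under (3), $\mathrm E(\mu_k-\mu^*)^2\to0$. If

$$\sum_n e^{-c/q_n}<\infty\quad\text{for every }c>0, \tag{13}$$

then $\mu_k\to\mu^*$ w.p.1, and hence $N_k\to\lceil N^*\rceil$ w.p.1 when $N^*$ is not an integer. If (13) fails, then $\Pr\{\mu_k\to\mu^*\}=0$.

*Proof:* Assume (13). Let $\eta_n\ge0$ be the largest sum of the $\zeta_k$ over a possibly empty run of consecutive indices in $B_n$. With $M_j=\sum_{k=k_n}^j\tau_kb_k\xi_k$ and $R_n=\sum_{k\in B_n}\tau_k^2\xi_k^2$,

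$$\eta_n\le2\max_{j\in B_n}|M_j|+K(q_n+R_n).$$

Successive conditioning gives $\mathrm Ee^{tM_j}\le e^{K^2t^2q_n/2}$ for real $t$. Since $R_n/q_n$ is a convex combination of the $\xi_k^2$, Jensen's inequality gives $\mathrm Ee^{R_n/(4q_n)}\le\sqrt2$. The inequalities of Doob and Markov now yield, for $\varepsilon>0$,

$$\Pr\Big\{\max_{j\in B_n}|M_j|>\varepsilon\Big\}\le2e^{-\varepsilon^2/(2K^2q_n)},\qquad \Pr\{R_n>\varepsilon\}\le\sqrt2\,e^{-\varepsilon/(4q_n)}.$$

By the Borel–Cantelli lemma, $\eta_n\to0$ w.p.1.

Put $U_n=V_{k_n}$. For large $n$, (12) gives

$$U_{n+1}-\eta_n\le V_j\le U_n+\eta_n\qquad(j\in B_n).$$

Summing (12) over $B_n$ and inserting the lower bound, we find

$$U_{n+1}\le U_n-2\beta T_n(U_{n+1}-\eta_n)+\eta_n.$$

Thus $\Lambda=\limsup U_n\le1$ satisfies $(1+2\beta)\Lambda\le\Lambda$. Hence $\Lambda=0$, and $V_j\to0$ by the upper bound.

Without (13), the numbers $\mathrm EV_k$ still satisfy (12), with $2K\tau_k^2$ in place of $\zeta_k$. The preceding paragraph applies to them with $\eta_n=2Kq_n$, so $\mathrm EV_k\to0$. The last assertion is proved in the Appendix. ■

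*Remark 1:* For large $n$ we have $q_n\le2\max_{k\in B_n}\tau_k$. Therefore (13) holds if $\sum_ke^{-c/\tau_k}<\infty$ for all $c>0$. In particular, it holds if $\tau_k\log k\to0$, or if $\sum_k\tau_k^p<\infty$ for some $p$.

### C. Convergence Rate

**Theorem 2:** If $\tau_k=\tau/k$ and $2\tau\beta\ge1$, then for every $\epsilon>1/2$,

$$\mu_k-\mu^*=O\big((\log k)^\epsilon/\sqrt k\big)\quad\text{w.p.1}.$$

*Proof:* By (12), $\mathrm E[V_{k+1}\mid\mathcal F_{k-1}]\le(1-1/k)V_k+K/k^2$ for large $k$. The weights $p_k=k/(\log k)^{2\epsilon}$ satisfy $p_{k+1}(1-1/k)\le p_k$ and $\sum_k p_{k+1}/k^2<\infty$. Hence

$$p_kV_k+K\sum_{j\ge k}p_{j+1}/j^2$$

is a nonnegative supermartingale from some deterministic index on. It converges w.p.1, so $V_k=O(1/p_k)$. ■

### D. Asymptotic Normality

We need a version of Chung's lemma on numerical sequences [4].

**Lemma 3:** Let $c_k=1-\lambda/k+O(k^{-2})$ with $\lambda>1$, and let $b\in\mathbb R$. If real numbers $g_k$ satisfy

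$$g_{k+1}\le c_kg_k+(b+o(1))k^{-2},$$

then $\limsup kg_k\le b/(\lambda-1)$. If the recursion holds with equality, then $kg_k\to b/(\lambda-1)$.

*Proof:* Take $p>b/(\lambda-1)$. Since $p/(k+1)=c_kp/k+((\lambda-1)p+o(1))k^{-2}$, we have

$$g_{k+1}-p/(k+1)\le c_k(g_k-p/k)$$

for large $k$. Iterating gives $g_k-p/k\le O(k^{-\lambda})$, so $\limsup kg_k\le p$. In the case of equality, apply this to $-g_k$ as well. ■

**Theorem 3:** Let $\tau_k=\tau/k$ with $2\tau\beta>1$, and suppose that $N_k$ converges in probability to a constant $\bar N$. Define $z_k$ by (10) with $s=\sigma/\sqrt{\bar N}$. Then

$$k\,\mathrm E(\mu_k-\mu^*-z_k)^2\to0. \tag{14}$$

Consequently,

$$\sqrt k(\mu_k-\mu^*)\xrightarrow{d}\mathcal N(0,v),\qquad k\,\mathrm E(\mu_k-\mu^*)^2\to v,\qquad v=\frac{\tau^2\sigma^2}{(2\tau\beta-1)\bar N}.$$

*Proof:* We have $\mathrm Ez_{k+1}^2=a_k^2\mathrm Ez_k^2+\tau^2s^2/k^2$, so Lemma 3 with $\lambda=2\tau\beta$ gives $k\mathrm Ez_k^2\to v$. Since $z_k$ is centered Gaussian, $\sqrt kz_k\xrightarrow{d}\mathcal N(0,v)$, $\mathrm Ez_k^4=O(k^{-2})$, and $\mathrm Ez_k^6=O(k^{-3})$. It remains to prove (14).

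By (7), $X_k$ differs from $\tau_k(s_k-s)\xi_k$ by at most $K\tau_k^2(1+\xi_k^2)$. The variables $D_k$ and $s_k$ are $\mathcal F_{k-1}$-measurable, and $|V'(D_k)|\le K|D_k|$. Taking expectations in (11) therefore gives

$$\mathrm EV(D_{k+1})\le a_k^2\,\mathrm EV(D_k)+\frac K{k^2}\Big(\mathrm E|D_k|+\mathrm E(s_k-s)^2+\frac1k\Big).$$

By the mean-square part of Theorem 1, $\mathrm E|D_k|\le\mathrm E|w_k|+\mathrm E|z_k|\to0$, and the uniformly bounded variables $s_k$ tend to $s$ in probability. The expression in parentheses thus tends to zero. Lemma 3 with $b=0$ yields $k\mathrm ED_k^2\to0$.

Finally, $\psi^{-1}$ is Lipschitz and $|\psi(\mu^*+z)-z|\le Kz^2$ for all $z$. Hence

$$|\mu_k-\mu^*-z_k|\le K|\psi(\mu_k)-\psi(\mu^*+z_k)|\le K(|D_k|+z_k^2),$$

which proves (14). ■

*Remark 2:* The hypothesis on $N_k$ includes that of [1, Theorem 4], where the limit is written $N^*$ with rounding understood. If $N^*$ is not an integer, it holds automatically with $\bar N=\lceil N^*\rceil$, by Theorem 1. If $N^*$ is an integer, it cannot hold, because Theorem 3 would then give $\Pr\{N_k>N^*\}=\Pr\{\mu_k>\mu^*\}\to1/2$.

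### E. Asymptotic Efficiency

As in [1], the benchmark $\sigma_{CR}^2(k)$ is the Cramér–Rao bound for estimating $\mu^*$ from $k$ intervals of $\bar N$ observations each.

**Theorem 4:** Under the conditions of Theorem 3, the variance $v$ is smallest at $\tau=1/\beta$. For this gain,

$$k\big(\mathrm E(\mu_k-\mu^*)^2-\sigma_{CR}^2(k)\big)\to0.$$

*Proof:* From $\theta^*=C-x_0\sigma/\sqrt{\mu^*N_{\max}}$ we get $d\theta^*/d\mu^*=\beta$. The Fisher information for $\mu^*$ is therefore $k\bar N\beta^2/\sigma^2$, and $k\sigma_{CR}^2(k)=\sigma^2/(\bar N\beta^2)$. By Theorem 3, the limit in question equals

$$v-\frac{\sigma^2}{\bar N\beta^2}=\frac{\sigma^2(\tau\beta-1)^2}{\bar N\beta^2(2\tau\beta-1)}.$$

This is nonnegative and vanishes exactly at $\tau=1/\beta$. ■

### F. Example

Let $\tau_k=1/\log(k+1)$, which satisfies (3). Since $\tau_1+\dots+\tau_k\sim k/\log k$, we have $\log k_n\sim\log n$, and so $q_n\sim1/\log n$. Then $e^{-c/q_n}=n^{-c+o(1)}$, and (13) fails for $c<1$. By Theorem 1, $\mu_k$ converges to $\mu^*$ in mean square, but almost no sample path converges to $\mu^*$. Thus [1, Theorem 2] requires an additional hypothesis, and (13) is the weakest one possible.

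## IV. Multivariate Systems

Now let $\theta^*\in\mathbb R^m$, with i.i.d. $\mathcal N(0,\Sigma)$ observation errors and $\Sigma$ nonsingular. Each coordinate has its own threshold and error probability, and is assumed to satisfy (1) with $\sigma^2=\Sigma_{ii}$. This defines $\mu_i^*$ and $\beta_i$. The algorithm of [1, Sec. IV], with a positive diagonal gain matrix, runs (2) in coordinate $i$ with step sizes $\gamma_i\tau_k$. All coordinates use the common sample size $N_k=\lceil N_{\max}\max_i\mu_{k,i}\rceil$.

**Theorem 5:** The following statements hold.

1) Let all $\gamma_i=1$. Then $\mu_k\to\mu^*$ in mean square, and convergence holds w.p.1 if and only if (13) holds. If $\tau_k=\tau/k$ and $2\tau\min_i\beta_i\ge1$, then $\|\mu_k-\mu^*\|$ has the rate of Theorem 2.

2) Let $\tau_k=1/k$ and $2\gamma_i\beta_i>1$ for all $i$, and suppose that $N_k$ converges in probability to a constant $\bar N$. Then $\sqrt k(\mu_k-\mu^*)\xrightarrow{d}\mathcal N(0,W)$ and $k\,\mathrm E(\mu_k-\mu^*)(\mu_k-\mu^*)'\to W$, where

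$$W_{ij}=\frac{\gamma_i\gamma_j\Sigma_{ij}}{(\gamma_i\beta_i+\gamma_j\beta_j-1)\bar N}.$$

For $\gamma_i=1/\beta_i$, the matrix $W/k$ is the Cramér–Rao bound for $k\bar N$ observations.

*Proof:* The scalar proofs of convergence, of the rate, and of (14) use only that $N_k$ is $\mathcal F_{k-1}$-measurable and lies in $[1,N_{\max}+1]$, apart from the stated hypothesis on its limit. They therefore apply to each coordinate. This proves 1), and gives (14) coordinatewise in 2).

The vectors $\sqrt{N_k}(\theta_k-\theta^*)$ are i.i.d. $\mathcal N(0,\Sigma)$. Hence the comparison variables $z_{k,i}$ are jointly Gaussian, with

$$\mathrm Ez_{k+1,i}z_{k+1,j}=\Big(1-\frac{\gamma_i\beta_i}k\Big)\Big(1-\frac{\gamma_j\beta_j}k\Big)\mathrm Ez_{k,i}z_{k,j}+\frac{\gamma_i\gamma_j\Sigma_{ij}}{\bar Nk^2}.$$

Lemma 3 gives $k\mathrm Ez_kz_k'\to W$, and both limits follow from (14). Finally, with $B=\mathrm{diag}(\beta_i)$, the Fisher information is $k\bar NB\Sigma^{-1}B$. Its inverse equals $W/k$ when $\gamma_i=1/\beta_i$. ■

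*Remark 3:* The algorithm for a bounded decision interval [1, Sec. III-F] takes the maximum of two recursions of the form (4), one with $\xi_k$ replaced by $-\xi_k$. Suppose its truncation interval has a positive lower endpoint and contains both roots. Then strong convergence under (13) holds for each recursion, as does the rate of Theorem 2 when both gain conditions are met. Both properties pass to the maximum.

## V. Conclusion

Convergence, rate, normality, and efficiency of the allocation algorithm all follow from (11). The coordinate $\psi$ makes the local rate $\beta$ valid on the whole interval, and the function $V$ makes it unnecessary to count resets. The argument relies on Gaussian noise and on a drift that acts on each coordinate separately. As in [1], the efficient gain $1/\beta$ depends on the unknown parameter. We have not analyzed the variant that estimates this gain, nor the limit law when $N^*$ is an integer.

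## Appendix

We use Lévy's extension of the Borel–Cantelli lemma [16, Sec. 12.15]. If $\{\mathcal G_n\}$ is a filtration and $A_n\in\mathcal G_{n+1}$, then, up to a null set, infinitely many $A_n$ occur exactly when $\sum_n\Pr\{A_n\mid\mathcal G_n\}=\infty$.

*Proof of the Last Assertion of Theorem 1:* Let $A=\{\mu_k\to\mu^*\}$, let $Y_k=\tau_k\sigma_k\xi_k$, and let $\kappa$ be the distance from $\mu^*$ to the complement of $I$.

We first show that almost surely on $A$ there are only finitely many resets. On $A$, a reset at a large time $k$ requires $|Y_k|>\kappa/2$. Also, the event $\kappa/4<|Y_k|\le\kappa/2$ occurs only finitely often on $A$, since at large times it moves $\mu_k$ by at least $\kappa/4-o(1)$ without a reset. Given $\mathcal F_{k-1}$, the variable $Y_k$ is centered Gaussian with variance at most $\sigma^2\tau_k^2\to0$. So for large $k$,

$$\Pr\{|Y_k|>\kappa/2\mid\mathcal F_{k-1}\}\le\Pr\{\kappa/4<|Y_k|\le\kappa/2\mid\mathcal F_{k-1}\}.$$

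Two applications of Lévy's lemma prove the claim. Summing (4) over $B_n$, we conclude that almost surely on $A$,

$$S_n:=\sum_{k\in B_n}Y_k=\mu_{k_{n+1}}-\mu_{k_n}-\sum_{k\in B_n}\tau_kh(\mu_k)+o(1)\to0. \tag{15}$$

Now put $\mathcal G_n=\mathcal F_{k_n-1}$ and $\underline\sigma^2=\sigma^2/(N_{\max}+1)$. Successive conditioning gives, for real $t$,

$$e^{t^2\underline\sigma^2q_n/2}\le\mathrm E[e^{tS_n}\mid\mathcal G_n]\le e^{t^2\sigma^2q_n/2}.$$

Fix $\varepsilon>0$ and take $t=4\varepsilon/(\underline\sigma^2q_n)$. Splitting at $S_n=\varepsilon$ and using the Cauchy–Schwarz inequality, we obtain

$$e^{2t\varepsilon}\le\mathrm E[e^{tS_n}\mid\mathcal G_n]\le e^{t\varepsilon}+e^{t^2\sigma^2q_n}\Pr\{S_n>\varepsilon\mid\mathcal G_n\}^{1/2}.$$

For large $n$ we have $e^{2t\varepsilon}-e^{t\varepsilon}\ge1$, and hence

$$\Pr\{S_n>\varepsilon\mid\mathcal G_n\}\ge\exp\Big(-\frac{32\sigma^2\varepsilon^2}{\underline\sigma^4q_n}\Big).$$

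If (13) fails, these lower bounds have a divergent sum for some $\varepsilon>0$. By Lévy's lemma, $S_n>\varepsilon$ infinitely often w.p.1. Together with (15), this gives $\Pr(A)=0$. ■
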